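# ASYMPTOTICALLY SHARP BOUNDS ON THE SLOWEST POWER LAW OF PROXIMAL DECOMPOSITION WITH QUADRATIC INDUCED DISTANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how slowly the Proximal Decomposition Algorithm with Proximal Distances (PDAPD) of Papa Quiroz, Sarmiento and Oliveira [*RAIRO Oper. Res.* **55** (2021) S873–S884] can converge on one fixed problem. Let $s_k$ be the length of the $k$th primal–dual step. For the Euclidean and log-quadratic distances, we construct a separable convex program with $m$ linear constraints on which the exact algorithm satisfies $s_k\ge ck^{-\bar\beta_m}$ for every $k$, where $\bar\beta_m=(m+1)^{1+1/m}/(2m)$. We prove that this exponent is optimal up to $O(m^{-2}\log m)$, whatever the number of variables. The optimality result assumes a primal–dual solution, quadratic induced distances, the usual step sizes and errors $O(k^{-4/3})$. For monotone variational inequalities, the same asymptotics hold with half the primal–dual dimension in place of $m$.

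**Mathematics Subject Classification.** 90C33, 90C25, 65K15.

## 1. Introduction

Let $T$ be a maximal monotone operator on $\mathbb R^n\times\mathbb R^p$, let $\mathcal C\subset\mathbb R^n$ and $\mathcal K\subset\mathbb R^p$ be nonempty open convex sets, and consider $m$ linear constraints $Ax+Bz=b$. Write $u=(x,z)$ and $M=[A\ \ B]$. The primal–dual form of the associated variational inequality asks for $u^*\in\bar{\mathcal C}\times\bar{\mathcal K}$, $g^*\in T(u^*)$ and $y^*\in\mathbb R^m$ such that

$$Mu^*=b,\qquad \langle g^*+M^Ty^*,u-u^*\rangle\ge0\quad\forall u\in\bar{\mathcal C}\times\bar{\mathcal K}.\tag{1.1}$$

We call (1.1) a *convex program* when $T=\partial f$ for a closed proper convex function $f$.

Papa Quiroz, Sarmiento and Oliveira [12] introduced the PDAPD for (1.1), extending the methods of Chen and Teboulle [7] and of Auslender and Teboulle [1]. They prove convergence and leave the rate to future work. Their stopping test is based on

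$$s_k:=\|w^k-w^{k-1}\|,\qquad w^k=(x^k,z^k,y^k),$$

and their analysis gives $\sum s_k^2<\infty$.

The exponent $1/2$ suggested by this estimate is standard. With a suitable constant step, the Chen–Teboulle method is a proximal point method [3], and bounds of order $k^{-1/2}$ for such methods are given in [5, 11]. They are sharp in two senses. Gu and Yang [10] attain the worst case in the plane, with an operator that depends on $k$. Davis and Yin [9] give, for each $\beta>1/2$, a Douglas–Rachford sequence whose steps are at least $ck^{-\beta}$ for all $k$, in infinite dimension.

Neither result says which power laws can persist on one finite-dimensional problem. The closest work known to us is that of Siegel and Wojtowytsch [14], who gain logarithmic factors along a subsequence for function values of convex gradient flows in finite dimension. For the PDAPD the gain turns out to be a power of $k$.

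For an integer $D\ge1$ put

$$\bar\beta_D:=\frac{(D+1)^{1+1/D}}{2D},$$

and let $\underline\beta_D$ be the root in $(1/2,1)$ of $\beta^{D+1}=(1-\beta)\bar\beta_D^{\,D}$. We prove two results, both under the step size condition of [12].

- For the Euclidean and log-quadratic distances, there is a convex program with $m$ constraints on which the exact PDAPD satisfies $s_k\ge ck^{-\bar\beta_m}$ for all $k$ (Theorem 4.3).
- Suppose that a convex program (1.1) has a solution, the induced distances are quadratic and the errors are $O(k^{-4/3})$. Then $\liminf k^\beta s_k=0$ for every $\beta<\min\{2/3,\underline\beta_m\}$, whatever $n$ and $p$ are (Theorem 5.4).

In this setting, the critical exponent for a lower bound valid at every iteration is therefore

$$\frac12+\frac{1+\log m}{2m}+O\Big(\frac{\log^2m}{m^2}\Big).$$

For $m=100$ it lies between $0.5282$ and $0.5289$. We do not determine its exact value for fixed $m$. For general monotone $T$ we obtain the same expansion with $(n+p+m)/2$ in place of $m$. To our knowledge, these results are new even for the Euclidean distance.

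Section 2 fixes the class of distances, and Section 3 recalls the algorithm and its basic estimate. The examples are built in Section 4 and their asymptotic optimality is proved in Section 5. Section 6 contains final comments.

## 2. Basic definitions

We use the framework of Auslender and Teboulle [2], in the form adopted in [12].

**Definition 2.1.** A function $d_0:\mathbb R^n\times\mathbb R^n\to[0,+\infty]$ is a *proximal distance* on $\mathcal C$ if, for each $x'\in\mathcal C$, the function $d_0(\cdot,x')$ has the following properties:

(i) it is closed, convex, coercive and continuously differentiable on $\mathcal C$;

(ii) its domain lies in $\bar{\mathcal C}$, and its subdifferential has domain $\mathcal C$;

(iii) it vanishes at $x'$.

**Definition 2.2.** A proximal distance is of *quadratic type* if there are $\nu>0$ and $\gamma\in(0,1]$ such that, for $x',x''\in\mathcal C$ and $x\in\bar{\mathcal C}$,

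$$\langle x-x'',\nabla_1d_0(x'',x')\rangle\le\frac\nu2\big(\|x-x'\|^2-\|x-x''\|^2-\gamma\|x''-x'\|^2\big).$$

In the terminology of [12], the induced distance is $\frac\nu2\|x-x'\|^2$. The inequality can be rewritten as

$$\big\langle x-x'',\nabla_1d_0(x'',x')-\nu(x''-x')\big\rangle\le\frac{(1-\gamma)\nu}{2}\|x''-x'\|^2.\tag{2.1}$$

We call $d_0$ *coordinatewise* if $\mathcal C=I^n$ for an open interval $I$ and $d_0$ is the sum over the coordinates of one distance of quadratic type on $I$.

**Remark 2.3.** The Euclidean distance $\frac\nu2\|x-x'\|^2$ is coordinatewise, with $I=\mathbb R$ and $\gamma=1$. So is the log-quadratic distance used in [1],

$$\sum_i\Big[\frac{\nu_1}{2}(x_i-x_i')^2+\nu_2\Big((x_i')^2\log\frac{x_i'}{x_i}+x_ix_i'-(x_i')^2\Big)\Big],\qquad \nu_1>\nu_2>0,$$

with $I=(0,\infty)$, $\nu=\nu_1+\nu_2$ and $\gamma=(\nu_1-\nu_2)/\nu$.

The letters $c$ and $C$ denote positive constants that may change from line to line.

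## 3. The proximal decomposition algorithm (PDAPD)

Fix $\mu,\mu'>0$ and proximal distances $d_0$ on $\mathcal C$ and $d_0'$ on $\mathcal K$. Put

$$d(x,x')=d_0(x,x')+\tfrac\mu2\|x-x'\|^2,\qquad d'(z,z')=d_0'(z,z')+\tfrac{\mu'}2\|z-z'\|^2.$$

**Assumptions $\mathcal A$.**

$(\mathcal A_1)$ Problem (1.1) has a solution $w^*=(u^*,y^*)$, and the domain of $T$ meets $\mathcal C\times\mathcal K$.

$(\mathcal A_2)$ The distances $d_0$ and $d_0'$ are of quadratic type, with constants $(\nu,\gamma)$ and $(\nu',\gamma')$.

$(\mathcal A_3)$ The step sizes satisfy the condition of [12]:
$$0<\inf_k\lambda_k\le\sup_k\lambda_k<\min\Big\{\frac{\sqrt{\gamma\mu}}{2\|A\|},\frac{\sqrt{\gamma'\mu'}}{2\|B\|}\Big\}.$$

**(PDAPD) Algorithm.** Choose $w^0\in\mathcal C\times\mathcal K\times\mathbb R^m$. For $k=1,2,\dots$:

**Step 1.** Set $p^k=y^{k-1}+\lambda_k(Mu^{k-1}-b)$.

**Step 2.** Find $u^k\in\mathcal C\times\mathcal K$ and $g^k\in T(u^k)$ with
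$$g^k+M^Tp^k+\lambda_k^{-1}\big(\nabla_1d(x^k,x^{k-1}),\nabla_1d'(z^k,z^{k-1})\big)=e^k.$$

**Step 3.** Set $y^k=y^{k-1}+\lambda_k(Mu^k-b)$.

The algorithm is *exact* if all errors $e^k$ vanish. Step 2 has a unique solution for each $e^k$, because its operator is strongly monotone and, by Rockafellar's sum theorem [13], maximal.

**Remark 3.1.** From now on we use the variables $\sqrt{\nu+\mu}\,x$ and $\sqrt{\nu'+\mu'}\,z$, without changing notation. This preserves monotone operators and subdifferentials, and changes $s_k$ and $\|e^k\|$ by bounded factors. By (2.1), Step 2 becomes

$$\lambda_k(g^k+M^Tp^k)=u^{k-1}-u^k-q^k,\tag{3.1}$$

where, for all $u\in\bar{\mathcal C}\times\bar{\mathcal K}$,

$$\langle u-u^k,q^k\rangle\le\tfrac{1-\gamma}2\|x^k-x^{k-1}\|^2+\tfrac{1-\gamma'}2\|z^k-z^{k-1}\|^2+\lambda_k\|e^k\|\|u-u^k\|.\tag{3.2}$$

Assumption $(\mathcal A_3)$ now implies $4\lambda_k^2\|A\|^2\le\gamma$ and $4\lambda_k^2\|B\|^2\le\gamma'$.

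The next proposition is a form of the estimates in [12, Sect. 4]. We write

$$\tilde w^k=(u^k,p^k),\qquad G^k=(g^k+M^Tp^k,\ b-Mu^k),\qquad\kappa=\min\{\gamma,\gamma'\}/16.$$

**Proposition 3.2.** *Under Assumptions $\mathcal A$, the following hold.*

(i) *$\|\tilde w^k-w^k\|\le s_k$, $\ \langle G^k-G^l,\tilde w^k-\tilde w^l\rangle\ge0$ and $\langle G^k,\tilde w^k-w^*\rangle\ge0$.*

(ii) *For $w\in\bar{\mathcal C}\times\bar{\mathcal K}\times\mathbb R^m$,*
$$\lambda_k\langle G^k,\tilde w^k-w\rangle\le\tfrac12\|w^{k-1}-w\|^2-\tfrac12\|w^k-w\|^2-2\kappa s_k^2+\lambda_k\|e^k\|\|w^k-w\|.$$

(iii) *If $\sum\|e^k\|<\infty$, then $\{w^k\}$ is bounded and $\sum s_k^2<\infty$. In the exact case, $\|w^k-w^*\|$ is nonincreasing.*

*Proof.* Let $v=w^{k-1}-w^k=(v_x,v_z,v_y)$ and $\alpha^2=\gamma\|v_x\|^2+\gamma'\|v_z\|^2$. Then $p^k-y^k=\lambda_k(Av_x+Bv_z)$ has norm at most $\alpha/\sqrt2\le s_k$. The other claims in (i) follow from the monotonicity of $T$ and (1.1).

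Next, $\lambda_kG^k=v-(q^k,0)$ and

$$\langle v,\tilde w^k-w\rangle=\tfrac12\|w^{k-1}-w\|^2-\tfrac12\|w^k-w\|^2-\tfrac12s_k^2+\langle v_y,p^k-y^k\rangle.$$

After adding (3.2), the terms quadratic in $v$ sum to at most

$$-\tfrac12\alpha^2-\tfrac12\|v_y\|^2+\tfrac1{\sqrt2}\alpha\|v_y\|\le-\tfrac18(\alpha^2+\|v_y\|^2)\le-2\kappa s_k^2.$$

This proves (ii). Taking $w=w^*$ gives $\|w^k-w^*\|\le\|w^{k-1}-w^*\|+2\lambda_k\|e^k\|$. Summing (ii) at $w=w^*$ then completes (iii). □

## 4. Slowly convergent problems

In our examples each multiplier rotates together with one primal variable. A rotation of frequency $\omega$ survives for about $\omega^{-2}$ iterations. It is then replaced by a slower one, whose amplitude is smaller by the factor $\omega$. With $m$ multipliers, these replacements can be staggered.

Consider positive sequences such that

$$\omega_{j+1}\le\omega_j/2,\qquad r_{j+1}=\omega_jr_j\qquad(j\ge1),\tag{4.1}$$

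with $\omega_1$ and $r_1$ sufficiently small. The constants in the next two results do not depend on these sequences. Put $\bar\omega_j=\sum_{l\ge j}\omega_l\in[\omega_j,2\omega_j]$ and $R(\xi,\eta)=(\eta,-\xi)$.

**Lemma 4.1.** *There is a $C^1$ function $L(\xi,\eta)$ on $\mathbb R^2$, convex in $\xi$ and concave in $\eta$, with $L(0)=0$, such that the monotone Lipschitz map $S=(\partial_\xi L,-\partial_\eta L)$ satisfies:*

(i) *$\|S(\pi)\|\le C\omega_1\|\pi\|$ for all $\pi\in\mathbb R^2$;*

(ii) *$\|S(\pi)-\bar\omega_jR\pi\|\le C\omega_j^2r_j$ if $\|\pi\|\le2r_j$;*

(iii) *$\|S(\pi)\|\ge c\,\omega_jr_j$ if $\|\pi\|\ge r_j/8$.*

*Proof.* Take a smooth compactly supported $\phi$ with $\phi(t)=t$ on $[-1,1]$. Let $\psi$ vanish on $[-1,1]$ and satisfy $\psi''=\|\phi\|_\infty|\phi''|$. Define

$$L_0(\xi,\eta)=\xi\eta-\phi(\xi)\phi(\eta)+\psi(\xi)-\psi(\eta).$$

Then $\partial_\xi^2L_0\ge0\ge\partial_\eta^2L_0$, and $L_0$ vanishes on $[-1,1]^2$. The associated map $S_0$ is Lipschitz, and $S_0-R$ is bounded. Set

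$$L(\pi)=\sum_{l\ge1}\omega_l(2r_{l+1})^2L_0\Big(\frac{\pi}{2r_{l+1}}\Big).$$

The series and its gradient converge locally uniformly. The map $S$ is $C\omega_1$-Lipschitz and $S(0)=0$, which gives (i).

If $\|\pi\|\le2r_j$, the terms with $l<j$ contribute nothing to $S(\pi)$. Each other term contributes $\omega_lR\pi+O(\omega_lr_{l+1})$. This gives (ii).

For (iii), choose $\pi'$ of norm $r_j/8$ such that $R\pi'$ is a positive multiple of $\pi$. By monotonicity and (ii),

$$2\|\pi\|\|S(\pi)\|\ge\langle S(\pi),\pi-\pi'\rangle\ge\langle S(\pi'),\pi-\pi'\rangle\ge(\omega_jr_j/8-C\omega_j^2r_j)\|\pi\|.\qquad\square$$

**Proposition 4.2.** *Let the distance be coordinatewise with $0\in I$, and let $a>0$. There is a closed proper convex $f$ on $\mathbb R^2$, with $0\in\partial f(0)$, such that the exact PDAPD for*

$$\min\{f(\xi,\zeta):\ a\zeta=0,\ (\xi,\zeta)\in\bar I^2\},$$

*started at $(\xi,\zeta,y)=(r_1,0,0)$ with steps satisfying $(\mathcal A_3)$, obeys*

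$$s_k\ge c\,\omega_jr_j\qquad\text{for all }j\ge1\text{ and }1\le k\le c\,\omega_j^{-2}.\tag{4.2}$$

*The same bound holds for the operator $T=S$ on $\bar I^2$, without linear constraints, started at $(r_1,0)$.*

*Proof.* Define

$$f(\xi,\zeta)=\sup_\eta\,[L(\xi,\eta)-a\eta\zeta].$$

This function is closed and convex, $f(0)=0$, and $f(\xi,\zeta)\ge L(\xi,0)\ge0$. Hence the origin is a primal–dual solution.

Suppose that $(g,-a\eta)\in\partial f(\xi,\zeta)$. Biconjugation in the second variable gives

$$L(\xi',\eta)=\inf_{\zeta'}[f(\xi',\zeta')+a\eta\zeta']\ge f(\xi,\zeta)+a\eta\zeta+g(\xi'-\xi)\ge L(\xi,\eta)+g(\xi'-\xi).$$

Thus $g=\partial_\xi L(\xi,\eta)$. Taking $\xi'=\xi$ shows that $\eta$ attains the supremum defining $f$, so $a\zeta=\partial_\eta L(\xi,\eta)$.

Write $w^k=(\xi_k,\zeta_k,y_k)$, and let $-a\eta_k$ be the second component of $g^k$. Put

$$\pi_k=(\xi_k,y_k),\qquad\hat\pi_k=(\xi_k,\eta_k),\qquad\varrho_k=\|w^k\|,$$

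with $\hat\pi_0=\pi_0$ and $\varrho_{-1}=\varrho_0$. By Proposition 3.2, $\varrho_k$ is nonincreasing. The primal iterates therefore stay at a fixed distance from the boundary of $I^2$, and (3.2) gives $\|q^k\|\le Cs_k^2$.

The second component of (3.1) shows that $|\eta_k-p^k|\le Cs_k$. Together with the first component and Step 3, this yields

$$\pi_k-\pi_{k-1}=-\lambda_kS(\hat\pi_k)+O(s_k^2),\qquad a|\zeta_k|\le\|S(\hat\pi_k)\|,\qquad\|\hat\pi_k-\pi_k\|\le Cs_k.\tag{4.3}$$

For $T=S$, relations (4.3) hold with $\hat\pi_k=\pi_k=w^k$ and $\zeta_k=0$. The rest of the proof covers both problems.

Since $s_k\le2r_1$ is small, the term $O(s_k^2)$ can be absorbed, and

$$c\|S(\hat\pi_k)\|\le s_k\le C\big(\|S(\hat\pi_k)\|+\|S(\hat\pi_{k-1})\|\big).\tag{4.4}$$

From $s_k\le2\varrho_{k-1}$ we get $\|\hat\pi_k\|\le C\varrho_{k-1}$. Then (4.4) and Lemma 4.1(i) give $s_k\le C\omega_1\varrho_{k-2}$. As $\omega_1$ is small, induction gives $\varrho_k\ge\frac34\varrho_{k-1}$, and hence $s_k\le C\omega_1\varrho_k$. By (4.3) and (4.4),

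$$\|\pi_k\|,\ \|\hat\pi_k\|\in[\tfrac34\varrho_k,\,2\varrho_k].\tag{4.5}$$

Fix $j$. We claim that $\varrho_k\ge r_j/4$ for $k\le c\,\omega_j^{-2}$. We may assume that there is a first index $k_0$ with $\varrho_{k_0}\le r_j$. Then $\varrho_{k_0}\ge\frac34r_j$, so $\|\pi_{k_0}\|\ge r_j/2$.

For $k>k_0$, Lemma 4.1(ii) applies to $\hat\pi_k$ and $\hat\pi_{k-1}$. It gives $s_k\le C\omega_jr_j$ through (4.4), and then

$$\pi_k=\pi_{k-1}-\lambda_k\bar\omega_jR\pi_{k-1}+O(\omega_j^2r_j).$$

Since $R\pi_{k-1}$ is orthogonal to $\pi_{k-1}$, we obtain $\|\pi_k\|\ge\|\pi_{k-1}\|-C\omega_j^2r_j$. This proves the claim.

By (4.5), $\|\hat\pi_k\|\ge r_j/8$ for $k\le c\,\omega_j^{-2}$. Lemma 4.1(iii) and (4.4) now give (4.2). □

We combine several copies through a geometric round-robin schedule. The same schedule, with the same constant $2\bar\beta_m$, occurs in the scheduling of contract algorithms on $m$ processors [4].

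**Theorem 4.3.** *Fix coordinatewise distances, an integer $D\ge1$, and steps satisfying $(\mathcal A_3)$ for $\|A\|=\|B\|=1$. In each of the following classes there are a problem satisfying Assumptions $\mathcal A$ and a starting point for which the exact PDAPD obeys*

$$s_k\ge c\,k^{-\bar\beta_D}\qquad\text{for all }k\ge1:$$

(i) *separable convex programs with $m=D$, $n=2D$ and $p=D$;*

(ii) *variational inequalities with a Lipschitz monotone operator, $n=2D+1$ and $p=m=1$.*

*Proof.* Translate so that the intervals defining $\mathcal C$ and $\mathcal K$ contain $0$. For small $\varepsilon>0$ put

$$Q=(D+1)^{1/D},\qquad\omega_j=\varepsilon^{Q^j},\qquad r_j=\omega_j^{1/D}\qquad(j\ge1).$$

Then $\omega_{j+D}=\omega_j^{D+1}$ and $r_{j+D}=\omega_jr_j$. Each residue class of $j$ modulo $D$ thus gives a pair of sequences satisfying (4.1). Let $f_1,\dots,f_D$ and $S_1,\dots,S_D$ be the corresponding functions and maps, with $a=(\nu+\mu)^{-1/2}$.

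For (i), take the objective $\sum_if_i(\xi_i,\zeta_i)$ plus the indicator function of $\{z=0\}$. Take the constraints that read $\zeta_i-z_i=0$ in the unscaled variables, and start with $z^0=0$. The algorithm splits into the $D$ iterations of Proposition 4.2.

For (ii), let $T$ act as $S_1,\dots,S_D$ on the first $D$ pairs of coordinates and as zero on $(x_n,z)$. Take the constraint $x_n-z=0$ in the unscaled variables. If $x_n$, $z$ and $y$ start at zero they stay there, and the algorithm splits in the same way.

In both cases (4.2) holds for every $j$. If $c\,\omega_{j-1}^{-2}<k\le c\,\omega_j^{-2}$, then

$$s_k\ge c\,\omega_j^{1+1/D}=c\,\omega_{j-1}^{2\bar\beta_D}\ge c\,(c/k)^{\bar\beta_D}.$$

The finitely many remaining indices are covered by (4.2) with $j=1$. □

**Remark 4.4.** Since $\bar\beta_4<0.935$, four constraints already allow a power law slower than $1/k$.

One may also choose $\omega_j\le r_j^{\,j}$ in Proposition 4.2. This gives a convex program with one constraint for which $\limsup k^\beta s_k=\infty$ for every $\beta>1/2$. The lower limit in the next section therefore cannot be replaced by a limit.

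## 5. Asymptotic optimality of the exponent

We now show that a slow sequence must contain rotations like those of Section 4, and that only $D$ of them can coexist. Put $N=n+p+m$.

**Assumptions $\mathcal B$.**

$(\mathcal B_1)$ $\|e^k\|=O(k^{-4/3})$.

$(\mathcal B_2)$ $D\ge1$ is an integer such that either $T=\partial f$ and $m\le D$ (the *convex case*), or $N\le2D+1$.

Until Theorem 5.4 we impose Assumptions $\mathcal A$ and $\mathcal B$, and suppose that for some $\beta\in(1/2,2/3)$

$$s_k\ge ck^{-\beta}\qquad\text{for all large }k.\tag{5.1}$$

Constants may now depend on the problem and on the sequence. After translating the variables and adding $M^Ty^*$ to $T$, we have $w^*=0$ and $b=0$.

The iterates are bounded, and $\|e^k\|=o(s_k^2)$. We delete finitely many iterations and renumber. Then, for all $k\ge1$ and all $w=(u,y)\in\{0,\tilde w^1,\tilde w^2,\dots\}$,

$$\lambda_k\langle G^k,\tilde w^k-w\rangle\le\tfrac12\|w^{k-1}-w\|^2-\tfrac12\|w^k-w\|^2-\kappa s_k^2,\tag{5.2}$$

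$$\langle u-u^k,q^k\rangle\le Cs_k^2.\tag{5.3}$$

Let $t_k=\lambda_1+\dots+\lambda_k$, and let $X(t)=(U(t),Y(t))$ be the piecewise affine curve with $X(t_k)=w^k$. For $t\in(t_{k-1},t_k)$ put $s(t)=s_k$. On this interval,

$$\|\dot X(t)\|\le Cs(t),\qquad\|X(t)-\tilde w^k\|\le2s(t),\qquad\dot Y(t)=Mu^k.$$

Moreover, $\int_0^\infty s^2<\infty$. Define

$$E(t,t')=\langle\dot X(t),X(t')\rangle+\langle X(t),\dot X(t')\rangle,$$
$$F(t,t')=\langle\dot U(t),U(t')\rangle+\langle Y(t),\dot Y(t')\rangle.$$

Note that $E(t,t')=F(t,t')+F(t',t)$. Put $\Delta(t,t')=|F(t,t')|+|F(t',t)|$ in the convex case, and $\Delta=|E|$ otherwise. In both cases $\Delta$ is symmetric and $|E|\le\Delta$.

The first lemma quantifies the classical principle that orbits of contractions become asymptotically isometric, see [6, 8]. The bound on $F$ will allow us to count multipliers only.

**Lemma 5.1.** *Uniformly in $\tau\ge0$, the total variation of $t\mapsto\|X(t+\tau)-X(t)\|^2$ is bounded, and*

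$$\int_0^\infty\Delta(t,t+\tau)\,dt\le C.$$

*Proof.* Let $t\in(t_{k-1},t_k)$ and $t'\in(t_{l-1},t_l)$. We have $G^k=-\dot X(t)-(q^k/\lambda_k,0)$. Proposition 3.2(i) and (5.3) therefore give

$$\langle\dot X(t),X(t)\rangle\le Cs_k^2,\qquad\langle\dot X(t)-\dot X(t'),X(t)-X(t')\rangle\le C(s_k^2+s_l^2).$$

The functions $\|X(t)\|^2$ and $\|X(t+\tau)-X(t)\|^2$ are bounded, and the positive parts of their derivatives have uniformly bounded integrals. Their total variations are thus uniformly bounded. By polarization, so is that of $\langle X(t),X(t+\tau)\rangle$, whose derivative is $E(t,t+\tau)$.

In the convex case, normalize $f(0)=0$. Then $f(u^k)\ge0$ by (1.1). Put

$$\hat g^k=g^k+q^k/\lambda_k=-\dot U(t)-M^Tp^k.$$

For $u\in\{0,u^l\}$, convexity and (5.3) give

$$\langle\hat g^k,u-u^k\rangle\le f(u)-f(u^k)+Cs_k^2.$$

With index $l$ and $u=0$, this says $f(u^l)\le\langle\hat g^l,u^l\rangle+Cs_l^2$. With index $k$ and $u=u^l$, it then gives

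$$\langle\hat g^k,u^l\rangle\le\langle\hat g^k,u^k\rangle+\langle\hat g^l,u^l\rangle+C(s_k^2+s_l^2).$$

Now $F(t,t')=-\langle\hat g^k,u^l\rangle+O(s_ks_l)$ and $F(t,t)=E(t,t)/2$. Hence $F(t,t')\ge-\chi(t)-\chi(t')$, where $\chi(t)=|E(t,t)|+Cs(t)^2$ is integrable. The same bound holds for $F(t',t)$, and the sum of the two is $E(t,t')$. It follows that

$$\Delta(t,t')\le2\big(|E(t,t')|+\chi(t)+\chi(t')\big).\qquad\square$$

Next we compare the steps near iteration $K$ with the displacement over about $\sqrt K$ iterations. For large real $K$ put $\theta_l=\lambda_l/\sqrt K$ and $\Lambda_k=\prod_{l\le k}(1+\theta_l)$, with $\Lambda_0=1$. Define

$$\operatorname{Av}_k(a_l)=\frac1{\Lambda_k}\sum_{l=1}^k(\Lambda_l-\Lambda_{l-1})a_l,\qquad\Psi_k=\tfrac12\operatorname{Av}_k\|w^k-\tilde w^l\|^2.$$

**Lemma 5.2.** *For large $K$, we have $0<\Psi_{k'}\le C\Psi_k$ whenever $K\le k\le k'\le2K$, and*

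$$\sum_{K<k\le2K}\frac{s_k^2}{\Psi_{k-1}}\le C\log K.$$

*Proof.* Let $K\le k\le3K$. Write (5.2) at index $l$ with $w=\tilde w^k$, multiply by $\Lambda_{l-1}/(\sqrt K\Lambda_k)$, and sum by parts over $l\le k$. This gives

$$\operatorname{Av}_k\langle G^l,\tilde w^l-\tilde w^k\rangle\le\frac{\operatorname{Av}_k\|w^l-\tilde w^k\|^2}{2\sqrt K}-c\operatorname{Av}_k(s_l^2)+\frac C{\Lambda_k}.$$

We have $\|w^l-\tilde w^k\|\le\|w^k-\tilde w^l\|+s_l+s_k$. For fixed $\varepsilon>0$ and large $K$, Young's inequality yields

$$\frac{\|w^l-\tilde w^k\|^2}{2\sqrt K}\le\Big(\frac1{2\sqrt K}+\frac{C_\varepsilon}K\Big)\|w^k-\tilde w^l\|^2+\varepsilon(s_l^2+s_k^2).$$

Choosing $\varepsilon$ small, we obtain

$$\lambda_k\operatorname{Av}_k\langle G^l,\tilde w^l-\tilde w^k\rangle\le\Big(\theta_k+\frac CK\Big)\Psi_k+\frac\kappa4s_k^2+\frac C{\Lambda_k}.\tag{5.4}$$

On the other hand, averaging (5.2) at index $k$ over $w=\tilde w^l$ gives

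$$\lambda_k\operatorname{Av}_k\langle G^k,\tilde w^k-\tilde w^l\rangle\le\frac{\Psi_{k-1}}{1+\theta_k}+2\theta_ks_k^2-\Psi_k-\kappa\Big(1-\frac1{\Lambda_k}\Big)s_k^2.\tag{5.5}$$

By monotonicity, the left sides of (5.4) and (5.5) have a nonnegative sum. By (5.1), $\Lambda_k^{-1}\le e^{-c\sqrt K}=o(s_k^2)$. Since $(1+\theta_k)(1-\theta_k-C/K)=1-O(1/K)$, we conclude that

$$\Psi_k+\tfrac\kappa2s_k^2\le(1+C/K)\Psi_{k-1}.$$

This proves the first assertion and shows that $cK^{-2}\le\Psi_{k-1}\le C$ for $K\le k\le3K$. The second follows by summing

$$\log\Psi_k-\log\Psi_{k-1}\le\frac CK-\frac{\kappa s_k^2}{2\Psi_{k-1}}.\qquad\square$$

Split the iterations between $K$ and $2K$ into consecutive blocks of $\lceil K^{2/3}\rceil$ steps, and discard the remainder. Let $\mathcal J_K$ be the family of corresponding time intervals $J=[t_k,t_{k+\lceil K^{2/3}\rceil}]$. Their number is of order $K^{1/3}$ and their lengths are of order $K^{2/3}$.

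For $J\in\mathcal J_K$ and $\omega\in\mathbb R$, define vectors of $\mathbb C^N$ by

$$V=(V_u,V_y)=\frac1{|J|}\int_Je^{-i\omega t}X(t)\,dt,\qquad W=\frac1{|J|}\int_Je^{-i\omega t}\dot X(t)\,dt.$$

Integration by parts gives

$$W=i\omega V+O(K^{-2/3}).\tag{5.6}$$

Inner products on $\mathbb C^N$ are Hermitian and linear in the first argument. We write $a\lesssim a'$ for $a\le C(\log K)^Ca'$. All terms $o(\cdot)$ are uniform as $K\to\infty$.

**Proposition 5.3.** *For large $K$, at least half of the intervals $J\in\mathcal J_K$ admit a frequency $\omega>0$ such that:*

(i) *$K^{-\beta}\lesssim\omega\lesssim K^{-1/2}$ and $\omega\|V\|\gtrsim K^{-\beta}$;*

(ii) *$\|W-i\omega V\|=o(\omega\|V\|)$;*

(iii) *$\langle V,\bar V\rangle=o(\|V\|^2)$ and, in the convex case, $\|V_y\|^2=(\frac12+o(1))\|V\|^2$.*

*Proof.* Put $h=\sqrt K\log^2K$ and $Z_\tau(t)=X(t)-X(t-\tau)$. For an interval $J$ with left endpoint $t_k$, write

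$$\ell=|J|,\qquad J^+=[t_k-h,t_k+\ell],\qquad\Psi_J=\Psi_k,\qquad\sigma^2=\frac1\ell\int_Js^2.$$

The squares $J^+\times J^+$ overlap at most twice and lie in a strip $|t-t'|\le CK^{2/3}$. Lemmas 5.1 and 5.2 therefore give

$$\sum_J\frac{\ell\sigma^2}{\Psi_J}\le C\log K,\qquad\sum_J\frac1h\int_0^h\operatorname{Var}_J\|Z_\tau\|^2\,d\tau\le C,\qquad\sum_J\iint_{J^+\times J^+}\Delta\le CK^{2/3},$$

where $\operatorname{Var}_J$ denotes total variation on $J$. By Markov's inequality, at least half of the intervals satisfy

$$K\sigma^2\lesssim\Psi_J,\qquad\frac1h\int_0^h\operatorname{Var}_J\|Z_\tau\|^2\,d\tau\le CK^{-1/3},\qquad\iint_{J^+\times J^+}\Delta\le CK^{1/3}.\tag{5.7}$$

Fix such an interval. By (5.1), $K\sigma^2\ge cK^{1-2\beta}$. As $\beta<2/3$, this exceeds $K^{-1/3}$ by a positive power of $K$.

*Choice of a lag.* The weight of $l$ in $\operatorname{Av}_k$ is at most $\lambda_l/\sqrt K$. The indices with $t_{l-1}<t_k-h$ have total weight at most $e^{-c\log^2K}$. Using $\sum s_l^2<\infty$, we get

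$$\Psi_J\le\frac C{\sqrt K}\Big(1+\int_0^h\|Z_\tau(t_k)\|^2\,d\tau\Big).$$

Together with (5.7), this gives

$$\frac1h\int_0^h\Big(\|Z_\tau(t_k)\|^2-2\operatorname{Var}_J\|Z_\tau\|^2\Big)d\tau\gtrsim K\sigma^2.$$

Hence there is $\tau\in(0,h]$ such that $\rho=\|Z_\tau(t_k)\|$ satisfies

$$\rho^2\gtrsim K\sigma^2,\qquad\tfrac12\rho^2\le\|Z_\tau(t)\|^2\le2\rho^2\quad(t\in J).\tag{5.8}$$

*Choice of a frequency.* We use the standard fourth-moment argument for finding a large Fourier coefficient, see [15, Chap. 11]. Let $Z=Z_\tau$ on $J$ and $Z=0$ elsewhere, and put $\Gamma(t,t')=\langle Z(t),Z(t')\rangle$.

On $J\times J$, the derivative $(\partial_t+\partial_{t'})\Gamma$ is a signed sum of four translates of $E$, all evaluated in $J^+\times J^+$. For $|\delta|\le\ell$ and $J_\delta=J\cap(J-\delta)$, (5.7) thus gives

$$\iint_{J_\delta\times J_\delta}|\Gamma(t+\delta,t'+\delta)-\Gamma(t,t')|\,dt\,dt'\le C\ell K^{1/3}=o(\ell^2\rho^2).$$

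For the $N\times N$ matrix $P=\int_{J_\delta}ZZ^T$ we have

$$\iint_{J_\delta\times J_\delta}\Gamma^2=\operatorname{tr}P^2\ge\frac{(\operatorname{tr}P)^2}N\ge\frac{(\ell-|\delta|)^2\rho^4}{4N}.$$

Since $|\Gamma|\le2\rho^2$, these two estimates imply

$$\iiint\Gamma(t,t')\,\Gamma(t+\delta,t'+\delta)\,dt\,dt'\,d\delta\ge c\,\ell^3\rho^4.$$

The left side is the integral over $\delta$ of the squared Frobenius norm of $\int Z(t+\delta)Z(t)^Tdt$. Let $\hat Z(\omega)=\int e^{-i\omega t}Z(t)\,dt$. By Plancherel's theorem, the left side equals

$$\frac1{2\pi}\int\|\hat Z\|^4\le2\ell\rho^2\max\|\hat Z\|^2.$$

As $Z$ is real, there is $\omega\ge0$ with $\|\hat Z(\omega)\|\ge c\,\ell\rho$.

*Verification.* We have $\hat Z(\omega)/\ell=(1-e^{-i\omega\tau})V+O(h/\ell)$, and $h/\ell=o(\rho)$. Therefore

$$\|V\|\ge c\rho,\qquad\omega\|V\|\ge c\rho/h\gtrsim\sigma\ge cK^{-\beta}.$$

Now (5.6) gives (ii). In particular $\omega\|V\|\le2\|W\|\le C\sigma$, so $\omega\le C\sigma/\rho\lesssim K^{-1/2}$. Since $V$ is bounded, (i) follows.

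By (5.7), the mean of $\Delta$ on $J\times J$ is $O(1/K)$. This is $o(\omega\|V\|^2)$, because $\omega\|V\|^2\gtrsim K^{1/2-2\beta}$. The mean of $e^{-i\omega(t+t')}E(t,t')$ on $J\times J$ is

$$2\langle W,\bar V\rangle=2i\omega\langle V,\bar V\rangle+o(\omega\|V\|^2).$$

The mean of $e^{-i\omega(t-t')}F(t,t')$ is

$$\langle W_u,V_u\rangle+\langle V_y,W_y\rangle=i\omega\big(\|V_u\|^2-\|V_y\|^2\big)+o(\omega\|V\|^2).$$

These two identities give (iii). □

We are ready for the main result of this section.

**Theorem 5.4.** *Under Assumptions $\mathcal A$ and $\mathcal B$, every sequence generated by the PDAPD satisfies*

$$\liminf_{k\to\infty}k^\beta s_k=0\qquad\text{for all }\beta<\min\{2/3,\underline\beta_D\}.$$

*Proof.* It suffices to show that (5.1), with $\beta\in(1/2,2/3)$, forces $\beta\ge\underline\beta_D$.

The frequencies in Proposition 5.3 fall into $O(\log K)$ dyadic ranges. So there are a number $\omega(K)$ and a subfamily $\mathcal J_K'$, containing a fraction at least $c/\log K$ of $\mathcal J_K$, whose frequencies lie in $[\omega(K),2\omega(K)]$.

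Fix $\varepsilon\in(0,1/4)$ and a large $K_0$. Define $K_j$, $Q_j$ and $a_j$ by

$$K_{j+1}=K_j^{Q_j}=K_j^\varepsilon\,\omega(K_j)^{-2},\qquad a_j=\beta+\varepsilon-Q_j/2.$$

Proposition 5.3(i) gives $Q_j\ge1+\varepsilon/2$ and $\varepsilon/3\le a_j<1-\beta$. For the intervals of $\mathcal J'_{K_j}$ it also gives

$$\|V\|\gtrsim K_j^{-\beta}/\omega(K_j)=K_j^{-a_j+\varepsilon/2}.\tag{5.9}$$

Associate with $j$ the interval

$$I_j=\Big[\frac{a_j}{1-\beta}\log K_j,\ \log K_j\Big].$$

We claim that, if $K_0$ is large, no point belongs to $D+1$ of these intervals.

Suppose that $D+1$ of them share a point. Any two of their indices $j<l$ satisfy

$$a_l\log K_l\le(1-\beta)\log K_j.\tag{5.10}$$

In particular, the numbers $\log K_j$ involved are comparable, so $\lesssim$ has the same meaning at all these scales.

Choose $J_j\in\mathcal J'_{K_j}$ uniformly and independently for these indices. By Lemma 5.1, the integral of $\Delta$ over $[0,CK_j]\times[0,CK_l]$ is $O(K_l)$. The mean of $\Delta$ on $J_j\times J_l$ therefore has expectation $\lesssim1/K_j$. By Markov's inequality, we can fix a choice for which this mean is $\lesssim1/K_j$ for all pairs $j<l$.

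Let $\omega_j,V_j,W_j$ be the data given by Proposition 5.3 for $J_j$. By (5.9) and (5.10),

$$\omega_j\|V_j\|\|V_l\|\gtrsim K_j^{-\beta}K_l^{-a_l+\varepsilon/2}\ge K_j^{-1}K_l^{\varepsilon/2}.$$

So the mean of $\Delta$ on $J_j\times J_l$ is $o(\omega_j\|V_j\|\|V_l\|)$ as $K_0\to\infty$. Moreover,

$$\omega_l\lesssim K_{j+1}^{-1/2}\le K_j^{-\varepsilon/2}\omega_j,$$

so $\|W_l\|=o(\omega_j\|V_l\|)$.

The mean of $e^{-i\omega_jt+i\omega_lt'}E(t,t')$ on $J_j\times J_l$ is

$$\langle W_j,V_l\rangle+\langle V_j,W_l\rangle=i\omega_j\langle V_j,V_l\rangle+o(\omega_j\|V_j\|\|V_l\|).$$

Hence $\langle V_j,V_l\rangle=o(\|V_j\|\|V_l\|)$. Replacing $\omega_l$ by $-\omega_l$ gives the same bound for $\langle V_j,\bar V_l\rangle$. By Proposition 5.3(iii), the Gram matrix of the normalized vectors $V_j,\bar V_j$ is then close to the identity. These $2D+2$ vectors are linearly independent, so $N\ge2D+2$.

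In the convex case, the same calculation with $F(t',t)$ in place of $E(t,t')$ gives

$$\langle(V_j)_y,(V_l)_y\rangle=o(\|V_j\|\|V_l\|).$$

By Proposition 5.3(iii), the $D+1$ vectors $(V_j)_y\in\mathbb C^m$ are linearly independent, so $m\ge D+1$. Both alternatives in $(\mathcal B_2)$ are contradicted, and the claim is proved.

The intervals $I_0,\dots,I_l$ lie in $[1,\log K_{l+1}]$. Measuring them with $dt/t$ and using the claim, we obtain for every $l$

$$\sum_{j=0}^l\log\frac{1-\beta}{a_j}\le D\log\log K_{l+1}=D\log\log K_0+D\sum_{j=0}^l\log Q_j.$$

This forces $\sup_ja_jQ_j^D\ge1-\beta$. Consequently,

$$1-\beta\le\max_{Q\ge0}\Big(\beta+\varepsilon-\frac Q2\Big)Q^D=\frac{(\beta+\varepsilon)^{D+1}}{\bar\beta_D^{\,D}}.$$

Letting $\varepsilon\to0$ gives $\beta\ge\underline\beta_D$. □

To combine the two theorems, consider all runs of the PDAPD satisfying Assumptions $\mathcal A$ and $(\mathcal B_1)$. Let $\beta_m^{\rm CP}$ be the infimum of the $\beta$ for which $\liminf k^\beta s_k>0$ in some run on a convex program with $m$ constraints. Define $\beta_N^{\rm VI}$ in the same way for variational inequalities with $n+p+m\le N$.

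**Corollary 5.5.** *For every $m\ge1$,*

$$\min\{2/3,\underline\beta_m\}\le\beta_m^{\rm CP}\le\bar\beta_m.$$

*As $m$ and $N$ tend to infinity,*

$$\beta_m^{\rm CP}=\frac{(m+1)^{1+1/m}}{2m}+O\Big(\frac{\log m}{m^2}\Big),\qquad\beta_N^{\rm VI}=\frac12+\frac{1+\log(N/2)}N+O\Big(\frac{\log^2N}{N^2}\Big).$$

*Proof.* The first assertion follows from Theorems 4.3(i) and 5.4. For $N\ge5$, Theorems 4.3(ii) and 5.4 give

$$\min\{2/3,\underline\beta_{\lfloor N/2\rfloor}\}\le\beta_N^{\rm VI}\le\bar\beta_{\lfloor(N-3)/2\rfloor}.$$

Expanding the definition of $\bar\beta_D$,

$$\bar\beta_D=\frac12+\frac{1+\log D}{2D}+O\Big(\frac{\log^2D}{D^2}\Big).$$

The equation defining $\underline\beta_D$ reads

$$D\log\frac{\bar\beta_D}{\underline\beta_D}=\log\frac{\underline\beta_D}{1-\underline\beta_D}.$$

Its right side is positive, so $1/2<\underline\beta_D<\bar\beta_D$. That side is therefore $O(D^{-1}\log D)$, and $\bar\beta_D-\underline\beta_D=O(D^{-2}\log D)$. Both expansions follow. □

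## 6. Concluding remarks

- Under Assumptions $\mathcal A$ and $(\mathcal B_1)$, the exponent $1/2$ improves along a subsequence on every fixed problem. For convex programs, the best guaranteed improvement is asymptotic to $(\log m)/(2m)$, regardless of the number of variables.
- The extension from convex programs to variational inequalities changes this conclusion. By Theorem 4.3(ii), a monotone operator can sustain exponents arbitrarily close to $1/2$ with one linear constraint, provided $n$ is large.
- The exact value of $\beta_m^{\rm CP}$ remains open, and our bounds are far apart for small $m$. The cap $2/3$ comes from the proof of Proposition 5.3, and we do not claim that it is intrinsic.
- The examples limit any rate theorem for the full class of distances in [12]. Theorem 5.4 is proved only for distances of quadratic type, which excludes the entropic Bregman distance.
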